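\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Um}{U_{\max}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of Mean Square Boundedness for Input-Constrained
Adaptive Control of Scalar, At-Worst Marginally Stable Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Siriya, Zhu, Ne\v{s}i\'c and Pu showed that a saturated
certainty-equivalence controller with uniformly distributed excitation
keeps an unknown scalar linear system mean square bounded, provided that
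the system is at-worst marginally stable, its input gain is nonzero, and
its disturbances are i.i.d.\ zero-mean Gaussian. We give a short proof of
this theorem from first principles. The least squares error is controlled
by one Gaussian integral, and the state by one linear recursion. Under the
same conditions on the plant, the proof covers all i.i.d.\ zero-mean
sub-Gaussian disturbances, and it also bounds an exponential moment of the
state uniformly in time.
\end{abstract}

\section{Introduction}

A controller that must learn its plant through a saturating actuator faces
two difficulties. Unbounded disturbances can move the state farther than
the actuator can correct in one step, and until the plant has been learned
the actuator may push the wrong way. For known plants the first difficulty
was resolved in \cite{chatterjee}. For scalar, at-worst marginally stable
plants with Gaussian disturbances, Siriya, Zhu, Ne\v{s}i\'c and Pu
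\cite{siriya} resolved both. They proved that a certainty-equivalence (CE)
controller based on least squares achieves mean square boundedness under
any positive input constraint, with no prior knowledge of the size or sign
of the nonzero input gain.

The proof in \cite{siriya} consists of eleven lemmas and two imported
theorems. It verifies a martingale small-ball condition, partly by computer
algebra, in order to apply the least squares error bound of
\cite{simchowitz}. It then bounds a non-adaptive reference system by the
moment theorem of \cite{pemantle}, and compares the adaptive and reference
trajectories case by case.

Subsequent work has widened the class of systems. Multi-dimensional plants
are treated in \cite{multi} with the Lyapunov function $e^{|x|}$, assuming
the small-ball condition and a saturation level that is large relative to
the noise. Nonlinear plants and predictive controllers, both with
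regularized least squares, are treated in \cite{framework} and \cite{lei}.
The main stability results of these works are bounds in probability. We
know of no proof of the mean square theorem other than the original one.

This note gives a proof in four short lemmas, using only textbook
probability. We retain the controller of \cite{siriya}, and its plan of
bounding first the estimation error and then the state. Each of the two
steps is simplified.

Firstly, we bound the estimation error by integrating the exponentiated
least squares cost over the parameters far from the true one. This needs no
covering argument, no matrix inversion, and no bound on the smallest
eigenvalue of the Gram matrix. Bounding an estimator through fractional
moments of a likelihood ratio is a classical idea \cite{ibragimov}, and
exponential bounds free of covering numbers are developed in
\cite{golubev}. Integrating an exponential supermartingale over its
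parameter is the method of mixtures, used for least squares in
\cite{abbasi}. Our excitation bound separates the state and input
directions, as do those of \cite{siriya} and \cite{li}. It draws only on
the injected noise, a possibility pointed out in \cite[Remark~1]{lei}.

Secondly, we bound the state directly, by charging a fixed amount for every
step at which the gain is poor. The remainder has a bounded exponential
moment, by a drift argument of the kind due to Hajek \cite{hajek} and used
for bounded controls in \cite{lygeros} and \cite{multi}. No reference
system is needed, and stable and marginally stable plants are handled
together.

\paragraph*{Notation}
We write $\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$. The Euclidean norm is
$\norm{\cdot}$, and $\one_A$ is the indicator of an event $A$. Saturation
at level $D>0$ is $\sigma_D(x):=\max(-D,\min(x,D))$. An upper bound with
zero denominator is read as $+\infty$.

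\section{Problem Setup}

The plant has real state $X_t$, input $U_t$ and disturbance $W_t$, related
by
\begin{equation}\label{eq:plant}
X_{t+1}=aX_t+bU_t+W_t,\qquad t\in\N_0 .
\end{equation}
The initial state $X_0=x_0\in\R$ is arbitrary, and the parameter
$\theta_*=(a,b)$ is unknown to the controller. There are two assumptions.

\begin{itemize}
\item[\textbf{A1.}] The disturbances are i.i.d., and for some $\Sigma_W>0$
they satisfy $\E[e^{\mu W_t}]\le e^{\mu^2\Sigma_W^2/2}$ for all $\mu\in\R$.
\item[\textbf{A2.}] $|a|\le1$ and $b\ne0$.
\end{itemize}

\begin{remark}
The disturbances $W_t\sim\mathcal N(0,\Sigma_W^2)$ of \cite{siriya} satisfy
A1 with equality, and A2 is the same as there. Expanding A1 at $\mu=0$
shows that $\E[W_t]=0$ and $\E[W_t^2]\le\Sigma_W^2$.
\end{remark}

For a given level $\Um>0$, the controller has two goals.
\begin{itemize}
\item[\textbf{G1.}] $|U_t|\le\Um$ for every $t\in\N_0$.
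\item[\textbf{G2.}] $\sup_{t\in\N_0}\E[X_t^2]<\infty$.
\end{itemize}

\section{Method and Main Result}

We recall the controller of \cite[Algorithm~1]{siriya}. Choose
$C\in(0,\Um)$ and put $D:=\Um-C$. Let $(V_t)_{t\in\N_0}$ be i.i.d.\ uniform
on $[-C,C]$ and independent of $(W_t)_{t\in\N_0}$. The input is
\begin{equation}\label{eq:control}
U_t:=\sigma_D(G_tX_t)+V_t .
\end{equation}
With $Z_s:=(X_s,U_s)$, the estimate $\hat\theta_t=(\hat a_t,\hat b_t)$ at
time $t\in\N$ is the minimizer of least norm of
\begin{equation}\label{eq:cost}
L_t(\theta):=\sum_{s=1}^t(X_{s+1}-\theta^\top Z_s)^2 ,
\end{equation}
that is, the Moore--Penrose solution. The first two gains are
$G_0=G_1:=-\hat a_{\rm init}/\hat b_{\rm init}$, for any
$\hat a_{\rm init}\in\R$ and $\hat b_{\rm init}\ne0$. Afterwards,
\begin{equation}\label{eq:gain}
G_t:=-\hat a_{t-1}/\hat b_{t-1},\qquad t\ge2 .
\end{equation}
If $\hat b_{t-1}=0$ we set $G_t:=0$. Any other value determined by the data
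would serve equally well.

Goal G1 holds because $C+D=\Um$. Goal G2 is the content of the following
theorem, whose Gaussian case is \cite[Theorem~1]{siriya}.

\begin{theorem}\label{thm:main}
Under A1--A2, for every $x_0\in\R$, every $0<C<\Um$, and every initial
estimate with $\hat b_{\rm init}\neq0$, the closed-loop system
\eqref{eq:plant}--\eqref{eq:gain} satisfies
\[
\sup_{t\in\N_0}\E[X_t^2]<\infty .
\]
\end{theorem}

\section{Proof of Main Result}

After an outline of the argument, we prove the four lemmas and deduce
Theorem~\ref{thm:main} from them.

\subsection{Proof Idea for Theorem \ref{thm:main}}

Without saturation, the closed-loop pole at time $t$ would be $a+bG_t$. We
call step $t$ \emph{bad} if this pole lies outside $[-\frac12,\frac12]$,
and we count the bad steps:
\begin{equation}\label{eq:bad}
B_t:=\{|a+bG_t|>\tfrac12\},\qquad N_t:=\sum_{s=0}^{t-1}\one_{B_s}.
\end{equation}

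Bad steps are rare. Because of the excitation, each fixed wrong parameter
fits the data poorly (Lemma~\ref{lem:excite}). The exponentiated fit
therefore has an exponentially small expected integral over the outside of
a disc centered at $\theta_*$. But the exponentiated fit is a Gaussian bell
centered at $\hat\theta_t$, so if $\hat\theta_t$ is outside the disc, then
so is half of the bell. Hence this event is exponentially unlikely
(Lemma~\ref{lem:estimate}).

Each bad step has a bounded cost. Put $\delta:=|b|D/3$. Noise aside, a good
step brings a large state at least $\delta$ closer to the origin, and a bad
step takes it at most $3\delta$ farther away (Lemma~\ref{lem:step}). Thus
$|X_t|-4\delta N_t$ drifts downward whenever it is large, whatever the
estimator does (Lemma~\ref{lem:drift}).

\subsection{Supporting Results}

The hypotheses of Theorem~\ref{thm:main} are in force throughout. Let
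$\F_t$ be the sigma-algebra generated by $(V_s,W_s)_{0\le s<t}$. Then $X_t$
and $G_t$ are $\F_t$-measurable, $Z_t$ is determined by $\F_t$ and $V_t$,
and $\F_t$, $V_t$, $W_t$ are independent. The closed loop reads
\begin{equation}\label{eq:loop}
\begin{aligned}
X_{t+1}&=Y_t+bV_t+W_t,\\
Y_t&:=aX_t+b\,\sigma_D(G_tX_t).
\end{aligned}
\end{equation}
For $h\in\R^2$ and $t\in\N$, we set
\[
Q_t(h):=\sum_{s=1}^t(h^\top Z_s)^2,\qquad \kappa:=\frac1{8\Sigma_W^2}.
\]

\begin{lemma}\label{lem:excite}
Under A1--A2, there is $c>0$ such that for all $h\in\R^2$ and $t\in\N$,
\[
\E\big[e^{-\kappa Q_t(h)}\big]\le(1+c\norm h^2)^{-t/4}.
\]
\end{lemma}

\begin{proof}
We may assume $h=(h_1,h_2)\ne0$. Fix $s\ge1$ and $r>0$. Given $\F_s$, the
input $U_s$ is uniform on a subinterval of $[-\Um,\Um]$ of length $2C$.
Hence
\[
P\big(|h^\top Z_s|\le r\mid\F_s\big)
\le\frac1{2C}\int_{-\Um}^{\Um}\!\!\one_{\{|h_1X_s+h_2u|\le r\}}\,du .
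\]
The right side is at most $r/(C|h_2|)$. Also, by \eqref{eq:loop}, given
$\F_{s-1}$ and $W_{s-1}$ the state $X_s$ is uniform on an interval of
length $2|b|C$. So given $\F_{s-1}$, the integrand has mean at most
$r/(|b|C|h_1|)$ for each $u$, and the right side has mean at most
$\Um r/(|b|C^2|h_1|)$. One of $|h_1|$, $|h_2|$ is at least $\norm h/2$.
Therefore, with $\beta:=\frac C2\min(1,|b|C/\Um)$,
\[
P\big(|h^\top Z_s|\le r\mid\F_{s-1}\big)\le\frac r{\beta\norm h}.
\]

This says that, given $\F_{s-1}$, the variable $|h^\top Z_s|$
stochastically dominates the uniform law on $[0,\beta\norm h]$. Put
$c:=2\kappa\beta^2/3$. Since $e^{-3y/2}\le(1+y)^{-3/2}$ for $y\ge0$,
\begin{align*}
\E\big[e^{-\kappa(h^\top Z_s)^2}\mid\F_{s-1}\big]
&\le\int_0^1e^{-\kappa\beta^2\norm h^2v^2}\,dv\\
&\le\int_0^1(1+c\norm h^2v^2)^{-3/2}\,dv\\
&=(1+c\norm h^2)^{-1/2}.
\end{align*}
Now discard the terms of $Q_t(h)$ with $s$ even, which leaves at least
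$t/2$ terms. As $Z_1,\dots,Z_{s-2}$ are $\F_{s-1}$-measurable, the last
bound applies to the remaining terms one at a time, from the last to the
first.
\end{proof}

\begin{lemma}\label{lem:estimate}
Under A1--A2, with $c$ from Lemma~\ref{lem:excite}, there is $K_1>0$ such
that for all $d>0$ and $t\ge16$,
\[
P\big(\norm{\hat\theta_t-\theta_*}\ge d\big)^2
\le K_1t^3(1+cd^2)^{1-t/8}.
\]
\end{lemma}

\begin{proof}
Fix $d$ and $t$, and define
\[
\Lambda(h):=e^{\kappa(L_t(\theta_*)-L_t(\theta_*+h))},\qquad
J:=\int_{\norm h\ge d}\Lambda(h)\,dh .
\]

We first bound $\E[J]$ from above. Let
$S(h):=\sum_{s=1}^tW_s\,h^\top Z_s$. By \eqref{eq:plant} and
\eqref{eq:cost}, $L_t(\theta_*)-L_t(\theta_*+h)=2S(h)-Q_t(h)$, so
\[
\Lambda(h)^2=e^{4\kappa S(h)-\kappa Q_t(h)}\cdot e^{-\kappa Q_t(h)}.
\]
The first factor has mean at most $1$. To see this, condition on
$(\F_s,V_s)$ for $s=t,\dots,1$ in turn, and apply A1 with
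$\mu=4\kappa h^\top Z_s$, for which
$\mu^2\Sigma_W^2/2=\kappa(h^\top Z_s)^2$. The Cauchy--Schwarz inequality
and Lemma~\ref{lem:excite} now give
$\E[\Lambda(h)]\le(1+c\norm h^2)^{-t/8}$. Integrating in polar coordinates
and using $t\ge16$,
\begin{equation}\label{eq:upper}
\E[J]\le\pi\int_{d^2}^\infty\frac{dy}{(1+cy)^{t/8}}
\le\frac\pi c(1+cd^2)^{1-t/8}.
\end{equation}

Next we bound $J$ from below when the error
$\hat h:=\hat\theta_t-\theta_*$ is large. Let
$R:=\sum_{s=1}^t\norm{Z_s}^2$, which is almost surely positive because
$U_1$ has a density. Since $\hat\theta_t$ minimizes the quadratic $L_t$,
every $v\in\R^2$ satisfies
\[
L_t(\hat\theta_t+v)=L_t(\hat\theta_t)+Q_t(v)\le L_t(\theta_*)+R\norm v^2 .
\]
Thus $\Lambda(\hat h+v)\ge e^{-\kappa R\norm v^2}$. If
$\norm{\hat h}\ge d$, then $\norm{\hat h+v}\ge d$ on the whole half-plane
$v^\top\hat h\ge0$, and so
\[
J\ge\int_{v^\top\hat h\ge0}e^{-\kappa R\norm v^2}\,dv=\frac\pi{2\kappa R}.
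\]
Consequently $\one_{\{\norm{\hat h}\ge d\}}\le(2\kappa RJ/\pi)^{1/2}$, and
by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:lower}
P\big(\norm{\hat h}\ge d\big)^2\le\frac{2\kappa}\pi\,\E[R]\,\E[J].
\end{equation}

Finally, as in \cite{siriya}, a crude bound on $R$ suffices. Minkowski's
inequality in \eqref{eq:plant} gives
$\E[X_s^2]^{1/2}\le|x_0|+s(|b|\Um+\Sigma_W)$. Hence $\E[R]\le qt^3$, where
$q:=(|x_0|+|b|\Um+\Sigma_W)^2+\Um^2$. By \eqref{eq:upper} and
\eqref{eq:lower}, we may take $K_1:=2\kappa q/c$.
\end{proof}

\begin{lemma}\label{lem:step}
Under A2, with $\delta=|b|D/3$, all $x,g\in\R$ satisfy
\[
|ax+b\,\sigma_D(gx)|
\le\max(|x|-\delta,\delta)+4\delta\,\one_{\{|a+bg|>1/2\}} .
\]
\end{lemma}

\begin{proof}
The left side never exceeds $|x|+3\delta$, so we may assume
$|a+bg|\le\frac12$. Write $\sigma_D(gx)=\tau gx$, where $\tau=1$ if
$|gx|\le D$ and $\tau=D/|gx|$ otherwise. The left side is then
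\[
|(1-\tau)a+\tau(a+bg)|\,|x|\le|x|-\tau|x|/2 .
\]
If $\tau=1$, this bound is the average of $|x|-\delta$ and $\delta$. If
$\tau<1$, then $\tau|x|=3\delta/|bg|\ge2\delta$, because $|bg|\le\frac32$.
\end{proof}

\begin{lemma}\label{lem:drift}
Under A1--A2, let $\lambda:=\delta/(b^2C^2+\Sigma_W^2)$ and
\[
\Phi_t:=e^{\lambda(|X_t|-4\delta N_t)},
\]
with $N_t$ from \eqref{eq:bad}. Then $K_2:=\sup_{t\in\N_0}\E[\Phi_t]$ is
finite.
\end{lemma}

\begin{proof}
Put $\rho:=e^{-\lambda\delta/2}<1$. We have
$\E[e^{\pm\lambda bV_t}]\le\cosh(\lambda bC)\le e^{\lambda^2b^2C^2/2}$, so
A1 and the choice of $\lambda$ give
$\E[e^{\pm\lambda(bV_t+W_t)}]\le\rho^{-1}$. From \eqref{eq:loop} and
$e^{|y|}\le e^y+e^{-y}\le e^{|y|}+1$, we obtain
\begin{equation}\label{eq:mgf}
\E\big[e^{\lambda|X_{t+1}|}\mid\F_t\big]
\le\rho^{-1}\big(e^{\lambda|Y_t|}+1\big).
\end{equation}
Lemma~\ref{lem:step} gives
\[
|Y_t|-4\delta N_{t+1}\le\max(|X_t|-4\delta N_t-\delta,\ \delta).
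\]
Multiplying \eqref{eq:mgf} by $e^{-4\lambda\delta N_{t+1}}$, which is
$\F_t$-measurable and at most $1$, we therefore get
\[
\E[\Phi_{t+1}\mid\F_t]\le\rho^{-1}(\rho^2\Phi_t+\rho^{-2}+1)
\le\rho\,\Phi_t+2\rho^{-3}.
\]
Taking expectations and iterating shows that
$K_2\le e^{\lambda|x_0|}+2\rho^{-3}/(1-\rho)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Since $b\ne0$, the map $(a',b')\mapsto a-ba'/b'$ is continuous near
$\theta_*$, and it vanishes at $\theta_*$. By \eqref{eq:gain}, there is
thus a $d\in(0,|b|)$ such that
\[
B_{t+1}\subseteq\{\norm{\hat\theta_t-\theta_*}\ge d\},\qquad t\in\N .
\]
By Lemma~\ref{lem:estimate}, $P(B_t)$ decays exponentially in $t$. Because
$\log y\le\sqrt y$ for $y>0$,
\[
|X_t|=\frac{\log\Phi_t}\lambda+4\delta N_t
\le\frac{\sqrt{\Phi_t}}\lambda+4\delta\sum_{s=0}^{t-1}\one_{B_s}.
\]
Minkowski's inequality and Lemma~\ref{lem:drift} yield
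\[
\E[X_t^2]^{1/2}\le\frac{\sqrt{K_2}}\lambda
+4\delta\sum_{s=0}^\infty P(B_s)^{1/2}.
\]
The right side is finite and does not depend on $t$.
\end{proof}

The same estimates give a stronger conclusion.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, there is $\varepsilon>0$
such that $\sup_{t\in\N_0}\E[e^{\varepsilon|X_t|}]<\infty$.
\end{corollary}

\begin{proof}
Let $N:=\sup_tN_t$. Then $P(N>n)\le\sum_{s\ge n}P(B_s)$ decays
exponentially in $n$, so $\E[e^{8\varepsilon\delta N}]<\infty$ for some
$\varepsilon\in(0,\lambda/2]$. Since
$e^{\varepsilon|X_t|}\le\Phi_t^{\varepsilon/\lambda}e^{4\varepsilon\delta N}$
and $\Phi_t^{2\varepsilon/\lambda}\le1+\Phi_t$, the Cauchy--Schwarz
inequality gives
$\E[e^{\varepsilon|X_t|}]^2\le(1+K_2)\,\E[e^{8\varepsilon\delta N}]$.
\end{proof}

\section{Conclusion}

We have given an elementary proof that the CE controller of \cite{siriya}
keeps a scalar plant with $|a|\le1$ and $b\ne0$ mean square bounded under
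any positive input constraint. The controller is unchanged, and we refer to
\cite{siriya} for numerical examples.

The extension to non-Gaussian disturbances was suggested in \cite{siriya},
subject to checking an excitation bound for each distribution.
Lemma~\ref{lem:excite} makes that check unnecessary, so the result holds
for all i.i.d.\ zero-mean sub-Gaussian disturbances, including discrete
ones. We have not optimized the constants, and multi-dimensional plants are
not treated here.

\end{document}
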